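# Coupling Ising models on a countable set with the fewest discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the probability of a discrepancy can be made, at all sites simultaneously, in a coupling of two Ising models on a countable set. Under Dobrushin's uniqueness condition the answer is, up to constant factors,
$$\sup_{F}\Big(\frac1{|F|}\sum_{\{i,j\}\subset F}(J_{ij}-J'_{ij})^2\Big)^{1/2},$$
where $J,J'$ are the potentials and $F$ runs over the finite sets of sites. The lower bound holds at every temperature and in every phase, and is a converse to Dobrushin's comparison theorem. We deduce the exact order of the error made by truncating a potential, and the density of interacting pairs that a given level of sitewise noise can hide.

## 1 Introduction

This article studies the best possible coupling of two Ising models on the same countable set of sites. A coupling is judged by the probabilities that the two configurations disagree at each site. Our main result computes the optimum from the two potentials, up to constant factors, throughout the Dobrushin uniqueness region.

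The question comes from Galves, Orlandi and Takahashi (2015). To identify interacting pairs from a finite window, they replace an Ising model by a truncated one. Their Theorem 3 couples the two models so that each site disagrees with probability at most $(1-r)^{-1}$ times the largest total strength of the interactions discarded at one site. Here $r<1$ bounds the row sums of $|J|$. It is natural to ask what the true cost of this replacement is, and whether some model other than the truncation would cost less.

The answer has a simple description. Each change of interaction has to be paid for by the two sites involved, and they may share it in any proportion. A site pays the Euclidean norm of its shares, in the form of a discrepancy probability. The cost of the best sharing is determined by the finite set of sites in which the squared changes are densest.

Two results enter the proof. Theorem 2 is a lower bound for every coupling, at every temperature. We isolate sites by means of random bonds, which reduces the problem to an explicit law close to the uniform one. We then use optimal transport to replace the given coupling by one with better integrability. This second step avoids the logarithmic loss that would arise if discrepancies were concentrated on rare configurations. Theorem 3 constructs a coupling for any prescribed sharing. It runs a non-reversible spin-flip process along the segment joining the two potentials.

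We assume nothing about the geometry of the sites, the number of neighbors, or the signs of the interactions. As in Galves, Orlandi and Takahashi (2015), there is no external field.

We end with some comments on earlier work. Upper bounds go back to Dobrushin (1970) and Föllmer (1982); see Rebeschini and van Handel (2014) for extensions. Föllmer's averaged form of the comparison theorem already yields a bound by the largest Euclidean norm of a row of $J-J'$. We show that this has the right order for translation invariant models, and that it can be too large by an unbounded factor in general. Marton (1996) bounds coupling costs by relative entropy. Bresler and Nagaraj (2019) and Reinert and Ross (2019) obtain upper bounds from the Poisson equation of the Glauber dynamics, which we also use.

Less is known about lower bounds. Relative entropy per site is Lipschitz for the coupling distance (Polyanskiy and Wu, 2016), but it is quadratic in $J-J'$, so it gives only the square of the right order. Winstein (2026) proves matching bounds for the comparison of exponential random graphs with Erdős–Rényi graphs. To our knowledge, no matching bounds were known for general pairs of Ising models.

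Section 2 contains the definitions and the statements. Section 3 contains the proofs.

## 2 Notation, definitions, and main results

Let $S$ be a finite or countably infinite set. For a matrix $M$ indexed by $S$, write $|M|$ for the matrix with entries $|M_{ij}|$, and put $\|M\|=\sup_i\sum_j|M_{ij}|$. If $M$ is symmetric, its operator norm on each $\ell^s(S)$, $1\le s\le\infty$, is at most $\|M\|$. The letters $c,C$ denote positive universal constants, and $c_\gamma,C_\gamma$ denote positive constants depending only on $\gamma$. Their values may change from line to line.

**Definition 1.** A *pairwise potential* is a real symmetric matrix $J$ with zero diagonal and $\|J\|<\infty$. An *Ising model* with potential $J$ is a random element $X$ of $\{-1,1\}^S$ such that
$$\mathbb E[X_i\mid X_j,\ j\ne i]=\tanh\Big(\sum_jJ_{ij}X_j\Big)\qquad\text{for all }i\in S.$$

Under Dobrushin's condition $\|J\|<1$, the law of $X$ is unique (Dobrushin, 1970). In general there may be several such laws, and we allow any of them.

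**Definition 2.** The *discrepancy profile* of a coupling $(\tilde X,\tilde X')$ of two random configurations $X,X'$ is the vector $p$ with entries $p_i=\mathbb P(\tilde X_i\ne\tilde X'_i)$. For $1\le s\le\infty$, let $d_s(X,X')$ be the infimum of $\|p\|_{\ell^s}$ over all couplings. We write $\bar d=d_\infty$.

Thus $d_1$ is the Wasserstein distance for the Hamming metric. For translation invariant laws on $\mathbb Z^d$, $\bar d$ is Ornstein's distance.

From now on, $X$ and $X'$ are Ising models with potentials $J$ and $J'$, and $A=J'-J$.

**Definition 3.** A vector $b\in[0,\infty)^S$ is *admissible* if
$$\sum_{\{i,j\}\subset F}A_{ij}^2\le\sum_{i\in F}b_i^2\qquad\text{for every finite }F\subset S. \tag{1}$$
Let $\Delta_s(A)$ be the infimum of $\|b\|_{\ell^s}$ over admissible vectors. In particular,
$$\Delta(A):=\Delta_\infty(A)=\sup_{0<|F|<\infty}\Big(\frac1{|F|}\sum_{\{i,j\}\subset F}A_{ij}^2\Big)^{1/2}.$$

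The link with the sharing described in the introduction is a fractional form of the orientation theorem of Hakimi (1965).

**Proposition 1.** *If $b$ is admissible, there is a matrix $B$ with $B+B^{\mathsf T}=A$ and $\sum_jB_{ij}^2\le b_i^2$ for all $i$. Conversely, if such a matrix exists, then $\sqrt2\,b$ is admissible.*

Here is the main result.

**Theorem 1.** *There is a universal constant $c>0$ such that, if $\|J\|,\|J'\|\le r<1$, then*
$$c\,\Delta(A)\le\bar d(X,X')\le\frac{2}{(1-r)^{7/2}}\,\Delta(A).$$
*The same inequalities hold between $\Delta_s(A)$ and $d_s(X,X')$, for every $1\le s\le\infty$.*

For instance, on a finite set of sites the Hamming–Wasserstein distance is comparable to
$$\min\Big\{\sum_i\Big(\sum_jB_{ij}^2\Big)^{1/2}:\ B+B^{\mathsf T}=J'-J\Big\},$$
with constants independent of the number of sites.

The lower bound comes from a local inequality which does not need Dobrushin's condition.

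**Theorem 2.** *Let $\|J\|,\|J'\|\le\gamma<\infty$, and put $K=(\mathrm{Id}+|J|+|J'|)^2$. If $p$ is the discrepancy profile of any coupling of $X$ and $X'$, then for every finite $F\subset S$,*
$$\sum_{\{i,j\}\subset F}A_{ij}^2\le C_\gamma\sum_{i\in F}(Kp)_i^2 .$$
*In particular, $d_s(X,X')\ge c_\gamma\Delta_s(A)$ for all $1\le s\le\infty$.*

The upper bound comes from the fact that condition (1) is the only obstruction.

**Theorem 3.** *Let $\|J\|,\|J'\|\le r<1$, and put $D_t=\sum_{n\ge0}|J+tA|^n$ for $0\le t\le1$. For every admissible $b$ there is a coupling of $X$ and $X'$ whose discrepancy profile satisfies*
$$p_i\le\frac2{\sqrt{1-r}}\int_0^1(D_t^3b)_i\,dt\qquad\text{for all }i\in S.$$

We now return to the identification of interacting pairs. Suppose that each spin is misread with probability at most $\epsilon$, by a mechanism that may depend on the whole configuration. The next statement describes what the law of the observations leaves undetermined.

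**Corollary 1.** *Let $\epsilon,\theta>0$.*

1. *Suppose that $\|J\|,\|J'\|\le\gamma$ and that some random configuration $Y$ satisfies $\bar d(X,Y)\le\epsilon$ and $\bar d(X',Y)\le\epsilon$. Then each finite $F$ contains at most $C_\gamma(\epsilon/\theta)^2|F|$ pairs with $|J_{ij}-J'_{ij}|\ge\theta$.*
2. *Suppose that $\|J\|\le r<1$. Take any set of pairs with $|J_{ij}|\le\theta$, having at most $\frac14(1-r)^7(\epsilon/\theta)^2|F|$ members in each finite $F$. If $J'$ is obtained by erasing these interactions, then $\bar d(X,X')\le\epsilon$.*

**Remark 1.** Let $J'$ be a truncation of $J$, that is, $J$ with some entries set to zero, and let $\|J\|\le r<1$. Any potential $J''$ vanishing on the discarded pairs has $\Delta(J''-J)\ge\Delta(J'-J)$. By Theorems 1 and 2, the truncated model is therefore the best approximation in $\bar d$ among all such models with $\|J''\|\le\gamma$, up to a factor depending on $r$ and $\gamma$.

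**Remark 2.** If $A$ is translation invariant on $\mathbb Z^d$, large boxes show that $\Delta(A)^2=\frac12\sum_jA_{0j}^2$. Take $J_{ij}=\beta|i-j|^{-\alpha}$ with $\alpha>d$ and $\|J\|<1$. Truncation at range $L$ then costs exactly order $L^{d/2-\alpha}$, whereas the sum of the discarded interactions has order $L^{d-\alpha}$. The lower bound holds for every $\beta\neq0$.

Without translation invariance, the sharing matters. Let one site interact with $n$ others, each with strength $1/(2n)$, and let $J'=0$. The bound of Galves, Orlandi and Takahashi has order $1$, and Föllmer's has order $n^{-1/2}$. Theorem 1 shows that $\bar d$ has order $n^{-1}$.

**Remark 3.** The upper bound does not extend to $r=1$. Take $n$ sites, $J_{ij}=1/n$ and $J'=0$, so that $\Delta(A)\le n^{-1/2}$. The variable $n^{-3/4}\sum_iX_i$ has a nondegenerate limit law (Ellis and Newman, 1978), while $\mathbb E|\sum_iX_i'|\le n^{1/2}$. Hence $\bar d\ge cn^{-1/4}$ for large $n$. We do not claim that the exponent $7/2$ is optimal.

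## 3 Proof of the results

For a function $f$ of finitely many spins, write $f=E_kf+x_k\partial_kf$, where $E_kf$ and $\partial_kf$ do not depend on $x_k$. Then
$$\partial_k(fg)=E_kf\,\partial_kg+\partial_kf\,E_kg. \tag{2}$$
We write $|v|$ for the Euclidean norm of a vector and $\|Z\|_s$ for the $L^s$ norm of a random variable.

### Proof of Proposition 1

Suppose first that $S$ is finite. Form a network with the following arcs:

- from a source to each pair $\{i,j\}$, with capacity $A_{ij}^2$;
- from each pair to its two sites, with infinite capacity;
- from each site $i$ to a sink, with capacity $b_i^2$.

A cut whose source side contains exactly the sites of $F$ has capacity at least $\sum_{i\in F}b_i^2+\sum_{\{i,j\}\not\subset F}A_{ij}^2$. By (1) and the max-flow min-cut theorem, some flow saturates all the arcs leaving the source. This gives numbers $\lambda_{ij}\in[0,1]$ with $\lambda_{ij}+\lambda_{ji}=1$ and $\sum_j\lambda_{ij}A_{ij}^2\le b_i^2$. For infinite $S$, such numbers exist by exhaustion and compactness of $[0,1]^{S\times S}$. Take $B_{ij}=\lambda_{ij}A_{ij}$.

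The converse follows from $A_{ij}^2\le2(B_{ij}^2+B_{ji}^2)$. ∎

### Proof of Theorem 1 and Corollary 1

The lower bound is Theorem 2 with $\gamma=1$. The upper bound follows from Theorem 3, since $D_t^3$ is symmetric and $\|D_t^3\|\le(1-r)^{-3}$.

In part 1 of the corollary, gluing two couplings gives $\bar d(X,X')\le2\epsilon$. Theorem 2 then gives $\Delta(A)\le C_\gamma\epsilon$, which implies the claim. In part 2 we have $\Delta(A)\le\frac12(1-r)^{7/2}\epsilon$, and Theorem 1 applies. ∎

### Proof of Theorem 2

We begin with two lemmas that do not involve the Ising model. The first is a consequence of the five gradients inequality of De Philippis, Mészáros, Santambrogio and Velichkov (2016), in the directional form due to Di Marino, Murro and Radici (2023, Theorem 1.4). We include a proof, which follows the translation argument of the latter authors.

**Lemma 1.** *Let $f,f^*$ be smooth probability densities with respect to the standard Gaussian measure on $\mathbb R^n$. Assume that they are bounded, bounded away from zero, and have bounded gradients. Let*
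$$\Gamma(z)=\sum_k\Gamma_k(z_k),\qquad \Gamma_k(z_k)=w_k\sqrt{\delta^2+z_k^2},\qquad w_k,\delta>0.$$
*If a coupling $(\xi,\xi^*)$ of the two laws minimizes $\mathbb E\,\Gamma(\xi-\xi^*)$, then for every $k$,*
$$\|\xi_k-\xi^*_k\|_2\le\|\nabla_k\log f(\xi)\|_2+\|\nabla_k\log f^*(\xi^*)\|_2 .$$

*Proof.* The cost is Lipschitz and both laws have first moments. By Kantorovich duality (Villani, 2009, Theorem 5.10), minimizers exist, and there are Lipschitz functions $\phi,\psi$ with
$$\phi(x)-\psi(y)\le\Gamma(x-y)\quad\text{for all }x,y,$$
and with equality almost surely at $(\xi,\xi^*)$. Put $Z=\xi-\xi^*$. By Rademacher's theorem and the first order conditions,
$$\nabla_k\phi(\xi)=\nabla_k\psi(\xi^*)=\Gamma_k'(Z_k)\quad\text{almost surely.} \tag{3}$$

Let $e$ be the $k$th basis vector and $h>0$. Put $\phi_h(x)=(\phi(x+he)-\phi(x))/h$, and define $\psi_h$ likewise. Translating both points by $\pm he$ does not change the cost. Hence, almost surely,
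$$\phi_h(\xi)\le\psi_h(\xi^*),\qquad \phi_h(\xi-he)\ge\psi_h(\xi^*-he).$$
Apply a bounded, continuous, nondecreasing function $\Psi$ to both inequalities, subtract, and take expectations. With $\rho,\rho^*$ denoting the Lebesgue densities, we get
$$\int\Psi(\phi_h(x))\,\frac{\rho(x)-\rho(x+he)}h\,dx\le\int\Psi(\psi_h(y))\,\frac{\rho^*(y)-\rho^*(y+he)}h\,dy .$$
As $h\to0$, the first quotient converges in $L^1$ to $(x_k-\nabla_k\log f)\rho$, and similarly for the second. Using (3), we obtain
$$\mathbb E\big[\Psi(\Gamma_k'(Z_k))\,Z_k\big]\le\mathbb E\big[\Psi(\Gamma_k'(Z_k))\,\big(\nabla_k\log f(\xi)-\nabla_k\log f^*(\xi^*)\big)\big].$$

Since $\Gamma_k'$ is continuous and strictly increasing, we can choose $\Psi$ so that $\Psi(\Gamma_k'(z))=\max(-T,\min(z,T))$. The left side is then at least $\|\Psi(\Gamma_k'(Z_k))\|_2^2$. Apply the Cauchy–Schwarz inequality to the right side and let $T\to\infty$. ∎

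**Lemma 2.** *Let $\tau,\tau^*$ be random elements of $\{-1,1\}^n$ which admit a coupling with discrepancy profile $q$. Suppose that*
$$\|\langle v,\tau\rangle\|_4\le\kappa|v|\ \text{ for all }v\in\mathbb R^n,\qquad \sum_k\big\|\mathbb E[\tau_k\mid\tau_l,\ l\ne k]\big\|_2^2\le\alpha^2, \tag{4}$$
*and that $\tau^*$ satisfies the same bounds. Then*
$$\sum_{k,l}\big(\mathbb E\,\tau_k\tau_l-\mathbb E\,\tau_k^*\tau_l^*\big)^2\le C\kappa^2\alpha\,|q| .$$

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be independent of each other and of the spins, with density $1+\frac12\sin x$ with respect to the standard Gaussian measure. Then $\beta:=\mathbb E\zeta_k=\frac12e^{-1/2}$ and $\mathbb E|\zeta_k|\le1$. Put $\xi_k=\tau_k\zeta_k$ and $\xi_k^*=\tau_k^*\zeta_k$. The given coupling yields
$$\mathbb E|\xi_k-\xi_k^*|\le2q_k. \tag{5}$$
Given $\tau$, the vector $\xi-\beta\tau$ has independent centered coordinates with bounded fourth moments. Since necessarily $\kappa\ge1$, it follows that
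$$\|\langle v,\xi\rangle\|_4\le C\kappa|v|. \tag{6}$$

The density of $\xi$ with respect to the Gaussian measure is $f(x)=\mathbb E\prod_l(1+\frac12\tau_l\sin x_l)$. Let $\Pi_k$ be this product with the factor $l=k$ omitted, and let $m_k=\mathbb E[\tau_k\mid\tau_l,\ l\neq k]$. Then
$$\nabla_kf=\tfrac12\cos x_k\,\mathbb E[m_k\Pi_k],\qquad f\ge\tfrac12\mathbb E\,\Pi_k .$$
By Cauchy–Schwarz, $(\nabla_kf)^2/f\le\frac12\mathbb E[m_k^2\Pi_k]$. The Gaussian integral of $\Pi_k$ is $1$, so
$$\sum_k\|\nabla_k\log f(\xi)\|_2^2\le\alpha^2 . \tag{7}$$
Bounds (6) and (7) also hold for $\xi^*$.

Let $M=\mathbb E\,\xi\xi^{\mathsf T}-\mathbb E\,\xi^*\xi^{*\mathsf T}$. Denote its rows by $M_k$, and put $\Lambda^2=\sum_k|M_k|^2$. The sum to be estimated equals $\beta^{-4}\Lambda^2$.

Now couple $\xi$ and $\xi^*$ anew, optimally for the cost of Lemma 1 with $w_k=|M_k|+\delta$. Put $Z=\xi-\xi^*$. Optimality and (5) give
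$$\sum_k|M_k|\,\|Z_k\|_1\le2\Lambda|q|+o(1)\qquad\text{as }\delta\to0.$$
Lemma 1 and (7) give
$$\sum_k|M_k|\,\|Z_k\|_2\le2\Lambda\alpha .$$
We use in turn the symmetry of $M$, Hölder's inequality with (6), and the bound $\|Z_k\|_{4/3}^2\le\|Z_k\|_1\|Z_k\|_2$ with Cauchy–Schwarz:
$$\Lambda^2=\sum_k\mathbb E\big[Z_k\langle M_k,\xi+\xi^*\rangle\big]\le C\kappa\sum_k|M_k|\,\|Z_k\|_{4/3}\le C\kappa\,\big(2\Lambda|q|+o(1)\big)^{1/2}(2\Lambda\alpha)^{1/2}.$$
Letting $\delta\to0$ gives $\Lambda^2\le C\kappa^2\alpha|q|$. ∎

We turn to the theorem. Let $(X,X')$ be coupled with profile $p$, and fix $F$. A uniformly random partition separates each pair with probability $1/2$. Hence there is a partition $F=F_1\cup F_2$ such that
$$a^2:=\sum_{i\in F_1,\,j\in F_2}A_{ij}^2\ \ge\ \frac12\sum_{\{i,j\}\subset F}A_{ij}^2 .$$
Call two random elements of $\{-1,1\}^F$ *close* if their laws have a coupling with profile at most $C_\gamma Kp$ on $F$. By gluing, this relation is transitive, at the price of enlarging $C_\gamma$. We shall construct two close configurations to which Lemma 2 applies.

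**Step 1: isolating sites.** We use two rounds of the random bonds of Edwards and Sokal (1988), the first for $J$ and the second for $A$. Let $\mathcal E$ be the set of pairs of sites of $S$ that meet $F$. For $e=\{k,l\}\in\mathcal E$ and $M\in\{J,A\}$, put
$$w_e^M(x)=\exp(-|M_{kl}|-M_{kl}x_kx_l)\in[e^{-2|M_{kl}|},1].$$
Let $U_e,V_e$, $e\in\mathcal E$, be uniform on $[0,1]$, and let $\varepsilon_k$, $k\in F$, be uniform signs. All these variables are independent of each other and of $(X,X')$. Given a configuration $x$, define successively:

- $\omega_1=\{e\in\mathcal E:U_e>w_e^J(x)\}$;
- $I$, the set of sites of $F_1$ lying in no pair of $\omega_1$;
- $\omega_2=\{e\in\mathcal E:e\cap I=\emptyset,\ V_e>w_e^A(x)\}$;
- $L$, the set of sites of $F_2$ lying in no pair of $\omega_1\cup\omega_2$;
- $\sigma\in\{-1,1\}^F$, equal to $x$ on $I\cup L$ and to $\varepsilon$ elsewhere.

We keep these names when $x=X$, and add primes when $x=X'$. The same rule and the same auxiliary variables are used in both cases.

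The sums of $|J_{kl}|$ and $|A_{kl}|$ over $\mathcal E$ are finite, so $\omega_1$ and $\omega_2$ are almost surely finite. Given $x$, a possible value of $(\omega_1,\omega_2)$ has probability
$$W(x)=\prod_{e\in\omega_1}(1-w^J_e)\prod_{e\notin\omega_1}w_e^J\ \prod_{e\in\omega_2}(1-w_e^A)\prod_{e\notin\omega_2,\ e\cap I=\emptyset}w_e^A .$$

For $i\in I$, the function $W$ depends on $x_i$ only through the factor $\exp(-x_i\sum_kJ_{ik}x_k)$. In Bayes' formula for $X$, this factor cancels the Ising weight of $x_i$. Thus $X_i$ is uniform given the bonds and all the other spins. It follows that

**(a)** *$(\sigma_i)_{i\in F_1}$ is uniform and independent of $(I,L,(\sigma_j)_{j\in F_2})$.*

For $j\in L$, the function $W$ depends on $x_j$ only through the factor
$$\exp\Big(-x_j\sum_kJ_{jk}x_k-x_j\sum_{k\notin I}A_{jk}x_k\Big).$$
In Bayes' formula for $X'$, whose potential is $J+A$, the remaining weight of $x_j$ is $\exp(x_j\sum_{i\in I}A_{ij}x_i)$. It involves no other spin of $F_2$. For $j\in F_2$, put
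$$\eta_j=\mathbf 1\{j\in L\}\sum_{i\in I}A_{ij}\sigma_i,\qquad \eta'_j=\mathbf 1\{j\in L'\}\sum_{i\in I'}A_{ij}\sigma'_i .$$
We have shown that

**(b)** *given $(I',L',(\sigma'_i)_{i\in F_1})$, the spins $\sigma'_j$, $j\in F_2$, are independent with means $\tanh\eta_j'$.*

**Step 2: two close configurations.** Put $N=|J|+|J'|$, so that $|A|\le N$ and $\|N\|\le2\gamma$. For $e=\{k,l\}$ we have $\mathbb E|w_e^M(X)-w_e^M(X')|\le2|M_{kl}|(p_k+p_l)$. Hence, for $i\in F_1$,
$$\pi_i:=\mathbb P(i\in I\triangle I')\le2\sum_kN_{ik}(p_i+p_k)\le C_\gamma\big((\mathrm{Id}+N)p\big)_i .$$
For $j\in F_2$,
$$\pi_j:=\mathbb P(j\in L\triangle L')\le4\sum_kN_{jk}(p_j+p_k)+2\sum_{i\in F_1}N_{ij}\pi_i\le C_\gamma(Kp)_j .$$
The second sum accounts for pairs $e=\{i,j\}$ with $i\in I\triangle I'$. Such a pair can lie in $\omega_2\cup\omega_2'$ only if $V_e>e^{-2|A_{ij}|}$, and this event is independent of $(I,I')$. Since $\mathbb P(\sigma_k\ne\sigma_k')\le p_k+\pi_k$, the configurations $\sigma$ and $\sigma'$ are close.

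Take new independent variables $T_j$, uniform on $[-1,1]$. Define
$$\tau_i=\sigma_i\quad(i\in F_1),\qquad \tau_j=\operatorname{sign}(\tanh\eta_j-T_j)\quad(j\in F_2),$$
and define $\tau'$ in the same way from $\sigma'$ and $\eta'$. For $j\in F_2$,
$$\mathbb P(\tau_j\ne\tau_j')=\tfrac12\mathbb E|\tanh\eta_j-\tanh\eta_j'|\le\pi_j+\sum_{i\in F_1}N_{ij}(p_i+\pi_i)\le C_\gamma(Kp)_j .$$
Thus $\tau$ is close to $\tau'$. By (b), $\tau'$ has the law of $\sigma'$. Therefore $\tau$ is close to $\sigma$.

Let $*$ denote the reversal of all spins in $F_1$. Then $\tau^*$ is close to $\sigma^*$. By (a), $\sigma^*$ has the law of $\sigma$. We conclude that *$\tau$ and $\tau^*$ are close*.

**Step 3: the hypotheses of Lemma 2.** In this step we condition on $(I,L)$. Put $\hat A_{ij}=A_{ij}\mathbf 1\{i\in I,\,j\in L\}$. By (a), the conditional law of $\tau$ is
$$P(x)=2^{-|F|}\prod_{j\in F_2}\frac{e^{x_j\eta_j}}{\cosh\eta_j},\qquad \eta_j=\sum_{i\in F_1}\hat A_{ij}x_i . \tag{8}$$

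This law is invariant under $x\mapsto-x$, so $\langle v,\tau\rangle$ is centered. Reveal the spins one at a time, starting with those of $F_1$. The martingale increment of $\langle v,\tau\rangle$ is at most $|v_i|+\sum_{j\in F_2}|A_{ij}||v_j|$ at a site $i\in F_1$, and at most $2|v_j|$ at a site $j\in F_2$. The squares of these bounds sum to at most $C_\gamma|v|^2$. Azuma's inequality gives $\|\langle v,\tau\rangle\|_4\le C_\gamma|v|$.

Let $m_k=\tanh(\partial_k\log P)$ be the mean of $\tau_k$ given the other spins. For $j\in F_2$ we have $m_j=\tanh\eta_j$, so $\|m_j\|_2^2\le\sum_i\hat A_{ij}^2$. For $i\in F_1$, put $s_i^2=\sum_j\hat A_{ij}^2$. The mean value theorem gives
$$|\partial_i\log\cosh\eta_j-\hat A_{ij}\tanh\eta_j|\le2\hat A_{ij}^2,$$
and therefore
$$|m_i|\le\Big|\sum_j\hat A_{ij}(\tau_j-\tanh\eta_j)\Big|+2s_i^2 .$$
The variables $\tau_j-\tanh\eta_j$ are orthogonal, with second moments at most $1$. Hence $\|m_i\|_2\le\min(1,s_i+2s_i^2)\le2s_i$. Altogether, $\sum_{k\in F}\|m_k\|_2^2\le5a^2$.

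Now average over $(I,L)$, using Jensen's inequality for the conditional means. We obtain (4) for $\tau$, with $\kappa=C_\gamma$ and $\alpha^2=5a^2$. Reversing spins does not affect these bounds, so they also hold for $\tau^*$.

**Step 4: conclusion.** Let $i\in F_1$ and $j\in F_2$. By (8),
$$\mathbb E[\tau_i\tau_j\mid I,L]=\mathbb E[\partial_i\tanh\eta_j\mid I,L].$$
Since $|\eta_j|\le2\gamma$, this equals $\hat A_{ij}$ times a number in $[\cosh^{-2}(2\gamma),1]$.

The event $\{i\in I,\,j\in L\}$ occurs whenever $U_e\le\min_xw^J_e(x)$ for all pairs containing $i$ or $j$, and $V_e\le\min_xw_e^A(x)$ for all pairs containing $j$. Its probability is therefore at least $e^{-8\gamma}$. Thus $|\mathbb E\,\tau_i\tau_j|\ge c_\gamma|A_{ij}|$, while $\mathbb E\,\tau^*_i\tau^*_j=-\mathbb E\,\tau_i\tau_j$.

Lemma 2 and Steps 2 and 3 now give
$$a^2\le C_\gamma\,a\,\Big(\sum_{k\in F}(Kp)_k^2\Big)^{1/2},$$
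which proves the first assertion. It says that $C_\gamma Kp$ is admissible. The second assertion follows, since $K$ is symmetric and $\|K\|\le(1+2\gamma)^2$. ∎

### Proof of Theorem 3

Suppose first that $S$ is finite. Take $B$ from Proposition 1 and put
$$Q(x)=\sum_{\{i,j\}}A_{ij}x_ix_j=\sum_{i,j}B_{ij}x_ix_j .$$
Let $\mu_t$ be the law of the Ising model with potential $J+tA$. This potential has norm at most $r$, and
$$\frac d{dt}\mu_t(x)=\mu_t(x)\big(Q(x)-\mu_t(Q)\big). \tag{9}$$
We shall realize (9) by a spin-flip process that makes few flips at each site.

In Steps 1 and 2 we fix $t$, and write $\mu,J,D$ for $\mu_t,J+tA,D_t$. Put
$$m_k=\tanh\Big(\sum_jJ_{kj}x_j\Big),\qquad R_k=x_k-m_k,\qquad v_k=1-m_k^2 .$$
Since $|\tanh'|\le1$ and $|\tanh''|\le1$,
$$|\partial_km_j|\le|J_{jk}|,\qquad|\partial_kv_j|\le|J_{jk}|,\qquad|\partial_k\partial_lm_j|\le|J_{jk}||J_{jl}| .$$

**Step 1: the Poisson equation.** The operator $g\mapsto-\sum_jR_j\partial_jg$ generates the Glauber dynamics, which is irreducible with invariant law $\mu$. Hence, for every $f$, the equation
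$$\sum_jR_j\partial_jg=f-\mu(f) \tag{10}$$
has a unique solution with $\mu(g)=0$. Applying $\partial_k$ and using (2), we get
$$\partial_kg+\sum_{j\ne k}(x_j-E_km_j)\,\partial_j\partial_kg=\partial_kf+\sum_{j\ne k}\partial_km_j\,E_k\partial_jg . \tag{11}$$

At a maximum of a function $u$ we have $x_j\partial_ju\ge0$, and therefore $(x_j-m)\partial_ju\ge0$ whenever $|m|\le1$. The reverse inequality holds at a minimum. Evaluating (11) where $|\partial_kg|$ is largest, we find
$$\|\partial_kg\|_\infty\le\|\partial_kf\|_\infty+\sum_j|J_{jk}|\,\|\partial_jg\|_\infty .$$
Iteration gives the classical Dobrushin estimate
$$\|\partial_kg\|_\infty\le\sum_jD_{kj}\|\partial_jf\|_\infty . \tag{12}$$

Let $g_i$ solve (10) for $f=x_i$, which has mean zero. By (12), $\|\partial_kg_i\|_\infty\le D_{ki}$. We also need the second order estimate
$$\sum_k\|\partial_k\partial_lg_i\|_\infty\le(D^2)_{li}. \tag{13}$$
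To prove it, write $g=g_i$ and $\partial_{kl}=\partial_k\partial_l$. For $l\ne k$, applying $\partial_l$ to (11) gives
$$\begin{aligned}
2\partial_{kl}g&+\sum_{j\ne k,l}(x_j-E_kE_lm_j)\,\partial_j\partial_{kl}g\\
&=\sum_{j\ne k,l}\big(E_k\partial_lm_j\,E_l\partial_{jk}g+E_l\partial_km_j\,E_k\partial_{jl}g+\partial_{kl}m_j\,E_kE_l\partial_jg\big).
\end{aligned}$$
Put $H_{kl}=\|\partial_{kl}g\|_\infty$, so that $H_{kk}=0$. The same maximum principle yields
$$2H_{kl}\le\sum_j\big(|J_{jl}|H_{jk}+|J_{jk}|H_{jl}+|J_{jk}||J_{jl}|D_{ji}\big).$$
Sum over $k$ and put $h_l=\sum_kH_{kl}$. We obtain
$$2h_l\le(|J|h)_l+rh_l+r(|J|D)_{li}.$$
Since $|J|D\le D$ entrywise, this implies $h_l\le(|J|h)_l+D_{li}$. Iterating proves (13).

**Step 2: distributing $Q$ among the sites.** We claim that there are functions $u_k$, with $u_k$ not depending on $x_k$, such that
$$Q-\mu(Q)=\sum_kR_ku_k,\qquad\|u_k\|_{L^2(\mu)}\le\frac4{\sqrt{1-r}}(D^3b)_k . \tag{14}$$

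Put $y_{ik}=\sum_{j\ne k}B_{ij}x_j$. Substitute $x_i=\sum_kR_k\partial_kg_i$ for the first factor in $Q=\sum_ix_i\sum_jB_{ij}x_j$, and use the identity $R_kx_k=v_k-m_kR_k$. This gives
$$Q=\sum_kR_k\sum_i\partial_kg_i\,(y_{ik}-B_{ik}m_k)+\Phi,\qquad\Phi=\sum_{i,k}B_{ik}v_k\,\partial_kg_i .$$
Since $|B_{ik}|\le b_i$, formulas (2) and (13) imply
$$\|\partial_l\Phi\|_\infty\le\sum_ib_i\big((|J|D)_{li}+(D^2)_{li}\big)\le2(D^2b)_l .$$
Let $G$ solve (10) for $f=\Phi$. By (12), $\|\partial_kG\|_\infty\le2(D^3b)_k$. Define
$$u_k=\sum_i\partial_kg_i\,(y_{ik}-B_{ik}m_k)+\partial_kG .$$
This function does not depend on $x_k$, and $Q=\sum_kR_ku_k+\mu(\Phi)$. Each $R_ku_k$ has mean zero, so $\mu(\Phi)=\mu(Q)$. This proves the identity in (14).

For the bound, note that
$$|\mu(x_ix_j)|=\Big|\sum_k\mu(x_jR_k\partial_kg_i)\Big|=|\mu(v_j\partial_jg_i)|\le D_{ij}.$$
As $\|D\|\le(1-r)^{-1}$, it follows that $\mu(y_{ik}^2)\le b_i^2/(1-r)$. Hence
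$$\|u_k\|_{L^2(\mu)}\le\frac2{\sqrt{1-r}}(Db)_k+2(D^3b)_k .$$
Since $D\le D^3$ entrywise, (14) follows.

**Step 3: the coupling.** All the functions above depend continuously on $t\in[0,1]$. Consider the Markov process that starts with law $\mu_0$ and, at time $t$, flips spin $k$ at rate $\max(-R_ku_k,0)$.

The quantity $\mu_t(x)R_k(x)$ equals $x_kv_k/2$ times the $\mu_t$-probability of $(x_j)_{j\ne k}$. Therefore $\mu_tR_ku_k$ changes sign when $x_k$ is flipped. Under the law $\mu_t$, the net probability current into $x$ due to flips at $k$ is thus $\mu_t(x)R_k(x)u_k(x)$. By (9) and (14), $\mu_t$ solves the forward equation of the process. The state space is finite, so $\mu_t$ is the law of the process at time $t$.

The configurations at times $0$ and $1$ form a coupling of $X$ and $X'$. A discrepancy at $k$ requires at least one flip at $k$, so
$$p_k\le\frac12\int_0^1\mu_t(|R_ku_k|)\,dt=\frac12\int_0^1\mu_t(v_k|u_k|)\,dt\le\frac2{\sqrt{1-r}}\int_0^1(D_t^3b)_k\,dt .$$

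**Step 4: infinite sets of sites.** Apply the result to the restrictions of $J,J',b$ to finite sets $S_n\uparrow S$, and extend both configurations by $+1$ outside $S_n$. Restriction preserves admissibility and can only decrease the entries of $D_t$. By compactness, a subsequence of these couplings converges weakly, and the bound on each $p_k$ passes to the limit.

The sums $\sum_{j\in S_n}J_{ij}x_j$ converge uniformly in $x$, and likewise for $J'$. Hence the two marginals of the limit satisfy Definition 1 with potentials $J$ and $J'$. By Dobrushin's uniqueness theorem, they are the laws of $X$ and $X'$. ∎
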